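# ALMOST EVERYWHERE CONVERGENCE OF AUTOMATIC DERIVATIVES FOR WELL-CONDITIONED SUPERLINEAR SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parameter derivatives obtained by applying automatic differentiation, in exact arithmetic, to the whole of an iterative solver. The solver may be any program built from arithmetic operations, branches and evaluations of problem functions of Hölder class $C^r$, $r>1$. Suppose that the iterates converge superlinearly in the operation count, and that the steps are well-conditioned functions of the evaluations. We prove that, outside a null set of parameters, the derivatives of every order $m<r$ then converge, and that at a nonsingular root their limits are the true sensitivities. No contraction is assumed. The derivative error is at most the bound on the steps raised to the power $1-m/r-o(1)$, and this exponent is best possible. In particular, BFGS with a standard Wolfe line search gives correct sensitivities at almost every parameter, for any uniformly convex objective with Hölder continuous second derivatives. For analytic problem functions the conditioning hypothesis can be replaced by a bound on the size of intermediate values. For $C^\infty$ functions it cannot.

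**Key Words.** Automatic differentiation, derivative convergence, quasi-Newton methods, superlinear convergence, sensitivity analysis, differentiable penalty function.

**1. Introduction and Notation.** Suppose that a program generates iterates $u_k$ in order to solve

$$\Psi(u,p)=0 \text{ for } u\in\mathbb R^n, \text{ given parameters } p\in\mathbb R^d .$$

Do the derivatives of $u_k$ with respect to $p$ converge to those of the solution?

Christianson (Ref. 1) reduces equality constrained minimization to this form by means of a parameter free penalty function. He proposes to obtain sensitivities by differentiating the optimizer, viewed as a differentiable contraction near the solution. A quasi-Newton method need not be such a map: its update has the form $0/0$ at the solution, and its matrices need not approach the inverse Jacobian. We show that, for almost every $p$, speed of convergence and conditioning of the steps can take the place of contraction.

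We write $|\cdot|$ for the maximum norm, a prime for transposition, and $\partial^\alpha$ for differentiation with respect to $p$, of order $|\alpha|$. For real $r>1$ let $\bar m$ be the largest integer less than $r$. A function is of class $C^r$ if its derivatives of order $\bar m$ are locally Hölder continuous with exponent $r-\bar m$.

All the problem functions which the solver evaluates are collected in one map $F:\mathcal U\to\mathbb R^\nu$, with $\mathcal U$ open in $\mathbb R^n\times\mathbb R^d$. Its components may include $\Psi$, derivatives of $\Psi$, and $p$ itself.

A *program* is a rooted tree in which each node has at most two children and carries one operation. An operation produces a real constant, the sum or product of two earlier values, or the reciprocal of an earlier value (a *divisor*). Alternatively it is a *call*, which returns $F(u,p)$ for an $n$-tuple $u$ of earlier values. A *run at $p$* is a path from the root, containing infinitely many calls, along which every operation is defined. The rule for choosing branches is arbitrary.

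We write $u_0,u_1,\dots$ for the arguments of the calls, including any trial points, and put

$$y_k=F(u_k,p),\qquad s_k=u_{k+1}-u_k .$$

*Step $k$* consists of call $k$ and the operations before the next call. Let $T_k\ge k+1$ be the number of operations up to the end of step $k$. When the path is held fixed, each value is a $C^r$ function of the parameters near $p$. Its derivatives are the ones computed by forward or reverse automatic differentiation.

We call a run *superlinear with bound* $(\epsilon_k)$ if $\epsilon_k$ is positive and nonincreasing,

$$|s_k|\le\epsilon_k,\qquad \epsilon_k^{1/T_k}\to0,$$

and the limit $u^*$ of the $u_k$ has $(u^*,p)\in\mathcal U$. With bounded work per step, this is R-superlinear convergence. Every positive power of $\epsilon_k$ is summable, so

$$\sum_{j\ge k}\epsilon_j^{\,b}=o(\epsilon_k^{\,b-\theta})\quad\text{for } b>\theta>0. \tag{1}$$

**2. Well-Conditioned Runs.** Along a fixed path, $s_k$ is a rational function $S_k(y_0,\dots,y_k)$ of the data received. We call a superlinear run *well conditioned* if there is a constant $K\ge1$ with the following property. For every $k$, and all complex data satisfying

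$$|\tilde y_j-y_j|\le K^{\,j-k-1}\epsilon_k\qquad(0\le j\le k), \tag{2}$$

no divisor up to the end of step $k$ vanishes, and $|S_k(\tilde y)|\le\epsilon_k$.

Thus data errors which are small compared with the current step must not make that step large. Old errors may be amplified by a factor $K$ at every step, so the condition implies no contraction. We verify it for secant methods in Section 3.

**Theorem 2.1.** Fix a program, and let $F$ be of class $C^r$ with $r>1$. For almost every $p$, every well-conditioned superlinear run at $p$ has the following properties, for all $\alpha$ with $1\le|\alpha|<r$.

(a) The derivatives $\partial^\alpha u_k$ converge to a limit $u^*_\alpha$, and for every $\theta>0$

$$|\partial^\alpha u_k-u^*_\alpha|\le\epsilon_k^{\,1-|\alpha|/r-\theta}\quad\text{for all large }k.$$

(b) Suppose that $\Psi$ consists of $n$ components of $F$, that $\Psi(u^*,p)=0$, and that the Jacobian $\Psi_u(u^*,p)$ is nonsingular. Then $u_\alpha^*$ is the corresponding derivative of the implicit solution of $\Psi=0$ through $(u^*,p)$.

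The plan is to replace each call by a Taylor polynomial plus a free variable $\eta_j$, which stands for the remainder. The step then becomes a rational function of $p$ and $\eta$. Our first lemma bounds it when $\eta$ varies and $p$ is fixed. Our second shows that, for most $p$, the bound persists when both vary.

**Lemma 2.2.** Take a well-conditioned run, let $L\ge1$, and put $A=1+2(L+1)K$. Repeat its operations, letting call $j$ at the new argument $\tilde u_j$ return a complex vector $\tilde y_j$ with

$$|\tilde y_j-y_j|\le L|\tilde u_j-u_j|+\delta\quad\text{whenever }|\tilde u_j-u_j|\le1 .$$

If $0<A^{k+1}\delta\le\min(1,\epsilon_k)$, then the new computation is defined through step $k$, satisfies (2), and has $|\tilde u_j-u_j|\le A^j\delta$ for $j\le k+1$.

**Proof.** We have $\tilde u_0=u_0$. Suppose that the last assertion holds for $j\le i$, where $i\le k$. For these $j$,

$$|\tilde y_j-y_j|\le(L+1)A^j\delta\le tK^{\,j-i-1},\qquad t=(L+1)KA^i\delta\le\epsilon_i .$$

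So (2) holds with $i$ in place of $k$. The function $\zeta\mapsto S_i(y+\zeta(\tilde y-y))-S_i(y)$ is holomorphic and bounded by $2\epsilon_i$ for $|\zeta|\le\epsilon_i/t$. By the Schwarz lemma it is at most $2t$ at $\zeta=1$. Hence $|\tilde u_{i+1}-u_{i+1}|\le A^i\delta+2t=A^{i+1}\delta$. **QED.**

**Lemma 2.3.** Let $P,Q$ be polynomials of degree at most $D\ge1$ in $z\in\mathbb C$ and a complex vector $\eta$ of any dimension. Let $I$ be a real interval of length $h$, and let $R,\sigma>0$. There is a set $E\subset I$, of measure at most $6D\sqrt{\sigma h}$, with the following property. If $p\in I\setminus E$, $B>0$, and

$$Q(p,\eta)\ne0,\quad|P(p,\eta)/Q(p,\eta)|\le B\quad\text{for }|\eta|\le R,$$

then $Q\neq0$ and $|P/Q|\le15B$ for $|z-p|\le\sigma/20$, $|\eta|\le R/(20D)$.

**Proof.** Let $V$ be either $P$ or $Q$, not identically zero, and put

$$v(z)=\log\max_{|\eta|\le R/D}|V(z,\eta)| .$$

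This function is subharmonic on $\mathbb C$, and is at most $D\log^+|z|+O(1)$. The Riesz–Hadamard representation of such functions (Ref. 2, Chapter 4) gives

$$v(z)=\text{const}+\int\log\frac{|z-w|}{1+|w|}\,d\mu(w),\qquad \mu\ge0,\quad\mu(\mathbb C)\le D .$$

So for $|z-p|\le\sigma$ we have $v(z)\le v(p)+J(p)$ whenever

$$J(p)=\int\log\Big(1+\frac{\sigma}{|p-w|}\Big)d\mu(w)$$

is finite. Since $\log(1+x)\le\sqrt x$, we have $\int_IJ\le3D\sqrt{\sigma h}$. Let $E$ be the set where $J>1$ for either choice of $V$. It has the stated measure.

Now take $p$ as in the statement, and put $q=|Q(p,0)|$. For $|\eta|\le R$ the polynomial $t\mapsto Q(p,t\eta)$ has no zero in $|t|\le1$. Factorizing it gives $|Q(p,t\eta)|\le(1+|t|)^Dq$. Thus $|Q(p,\eta)|\le eq$ and $|P(p,\eta)|\le eBq$ for $|\eta|\le R/D$. Since $p\notin E$,

$$|Q|\le e^2q,\quad|P|\le e^2Bq\quad\text{for }|z-p|\le\sigma,\ |\eta|\le R/D .$$

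Shrink this polydisc by a factor of 20 about $(p,0)$. The Schwarz lemma gives $|Q-Q(p,0)|\le(e^2+1)q/20<q/2$ there, and $2e^2<15$. **QED.**

**Proof of Theorem 2.1.** *Reductions.* The *outputs* of step $k$ are the components of $s_k$ and $y_k$. Call an output *small* if it belongs to $s_k$, or comes from a component of $F$ which vanishes at $(u^*,p)$. By (1), small outputs are $o(\epsilon_k^{1-\theta})$ for every $\theta>0$. It is enough to prove that small outputs $G_k$ satisfy

$$|\partial^\alpha G_k|\le\epsilon_k^{\,1-|\alpha|/r-\theta}\quad\text{for every }\theta>0\text{ and all large }k. \tag{3}$$

Indeed (a) then follows from (1). For (b), differentiate $\Psi(u_k(p),p)$ by the chain rule and let $k\to\infty$. By (3), the limits $u^*_\alpha$ satisfy the equations of implicit differentiation, whose solution is unique.

It is also enough to treat $d=1$. Fix a rational direction, and consider the set of $p$ at which (3) fails, for some run satisfying the hypotheses and some derivative along that direction. This set is the projection of a Borel set of triples $(p,\text{path},(\epsilon_k))$, and so is Lebesgue measurable. By the case $d=1$ and Fubini's theorem it is null. Every partial derivative of order $m$ is a linear combination of $m$th derivatives along rational directions.

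Countable unions of null sets are null. We may therefore fix an integer $K$ and suppose that $p\in[0,1]$. Using one of countably many cutoff functions, we may also suppose that $F$ is defined everywhere and has compact support. There is then a constant $L\ge1$ with these properties:

- $F$ is $L$-Lipschitz.
- Each Taylor polynomial of $F$ of degree $\bar m$ is $L$-Lipschitz within complex distance 2 of its centre.
- Within real distance $\rho$ of the centre, the derivatives of order $i\le\bar m$ of the Taylor remainder are at most $L\rho^{r-i}$.

Take $A$ from Lemma 2.2, and put $\Gamma=\max(8,3\bar m,AL)$. Fix a rational $\theta>0$ with $1-\bar m/r-13\bar m\theta>0$. For each large integer $N$ define

$$\tau=e^{-N},\quad R=\tau^{1+2\theta},\quad\rho=\tau^{(1+4\theta)/r},\quad h=\rho\tau^{2\theta},\quad\sigma=h\tau^{6\theta}.$$

Note that $\sigma\ge\tau^{1/r+12\theta}\ge\tau$.

*Classes.* Consider all pairs consisting of a well-conditioned run, with its bound, and an index $k$ such that

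$$\tau/e<\epsilon_k\le\tau,\qquad\Gamma^{T_k}\le\tau^{-\theta}. \tag{4}$$

For such a pair let $i\le k$ be the least index with $\epsilon_i\le\rho\tau^\theta$. Cover $[0,1]$ by at most $2/h$ disjoint intervals of length $h$. Put two pairs in the same class if they have the same $k$, the same path up to call $k+1$, the same $i$, and parameters in the same interval. If $T$ is the largest operation count allowed by (4), there are at most $2^{T+1}T\le8^T$ choices of path and $i$. So there are at most $2\tau^{-\theta}/h$ classes.

Let two members of a class have parameters $p,\bar p$ and iterates $u_j,\bar u_j$. We claim that

$$|u_j-\bar u_j|\le\rho\qquad(0\le j\le k). \tag{5}$$

If $i>0$, apply Lemma 2.2 through step $i-1$, with calls answered by $F(\cdot,\bar p)$ and $\delta=Lh$. This is allowed because $A^iLh\le\rho\tau^\theta<\epsilon_{i-1}$. It gives $|u_j-\bar u_j|\le\rho\tau^\theta$ for $j\le i$, which is trivial if $i=0$. From index $i$ onwards, both runs take steps of size at most $\rho\tau^\theta$. Since $2k+1\le\tau^{-\theta}$, (5) follows.

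*Rational models.* Choose one member of each class, and let $F_j$ be the Taylor polynomial of $F$ of degree $\bar m$ at its point $(\bar u_j,\bar p)$. Carry out the operations of the common path, with call $j$ at an argument $u$ returning

$$F_j(u,z)+\eta_j .$$

Keep all values over a common denominator $Q$, a polynomial in $z$ and $\eta=(\eta_0,\dots,\eta_k)$ which is nonzero wherever no divisor vanishes. An arithmetic operation at most doubles a bound on the degrees, and a call multiplies it by at most $3\bar m$. So each output has the form $P/Q$, with degrees at most $D=\lfloor\tau^{-\theta}\rfloor$.

Apply Lemma 2.3 to every output of every class, on the interval of that class. The union $E_N$ of the exceptional sets has measure at most

$$(n+\nu)\cdot\frac{2\tau^{-\theta}}h\cdot6\tau^{-\theta}h\tau^{3\theta}=12(n+\nu)e^{-\theta N}.$$

By the Borel–Cantelli lemma, almost every $p$ lies in only finitely many $E_N$. Fix such a $p$, and a well-conditioned superlinear run at $p$. For large $k$, superlinearity gives (4) with $N=\lfloor\log(1/\epsilon_k)\rfloor$, and $p\notin E_N$.

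Take $z=p$ and $|\eta|\le R$ in the model for the class of this run and this $k$. By (5), Lemma 2.2 applies with $\delta=2R\ge R+L\rho^r$, because $A^{k+1}\delta\le2\tau^{1+\theta}\le\epsilon_k$. Thus (2) holds and $Q(p,\eta)\ne0$. For large $k$, the model $P/Q$ of a small output $G_k$ is therefore bounded by $\tau^{1-\theta}$. Lemma 2.3 now gives

$$Q\ne0,\quad|P/Q|\le15\tau^{1-\theta}\quad\text{for }|z-p|\le\sigma/20,\ |\eta|\le\tau^{1+3\theta}/20. \tag{6}$$

*Differentiation.* For real $z$ near $p$, the model reproduces the true computation along the fixed path if we substitute

$$\eta_j(z)=(F-F_j)(u_j(z),z).$$

We use induction on the order $m\le\bar m$. Suppose that $|\partial^iu_j|\le M$ for all $j$ and all $1\le i<m$, where $M\ge20$. This is vacuous for $m=1$. Put

$$b_k=1+\max_{j\le k}|\partial^mu_j|,\qquad\lambda=\frac{\sigma}{Mb_k^{1/m}} .$$

Then $\lambda\le\sigma/20\le\rho$, and $\lambda^i|\partial^iu_j|\le\rho$ for $1\le i\le m$ and $j\le k$. The chain rule and the bounds on the Taylor remainder give

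$$\lambda^i|\partial^i\eta_j(p)|\le C\rho^r=C\tau^{1+4\theta}\qquad(0\le i\le m),$$

where $C$ denotes constants independent of $j$ and $k$.

Let $\hat\eta$ be the Taylor polynomial of $\eta$ of degree $m$ at $p$. For large $k$, the point $(z,\hat\eta(z))$ lies in the polydisc (6) for all complex $z$ with $|z-p|\le\lambda$. The holomorphic function $(P/Q)(z,\hat\eta(z))$ has the same derivatives at $p$ as $G_k$, up to order $m$. So Cauchy's inequality gives

$$|\partial^mG_k|\le15\,m!\,\tau^{1-\theta}\lambda^{-m}\le C\,\epsilon_k^{\,1-m/r-13m\theta}\,b_k. \tag{7}$$

The exponent is positive. Applying (7) to $s_k$ shows that $b_{k+1}/b_k-1$ is summable. Hence $b_k$ is bounded, and the induction continues. Since $\theta$ may be arbitrarily small, (7) gives (3). **QED.**

**3. Secant Methods.** Write $\Psi_k=\Psi(u_k,p)$ and $\gamma_k=\Psi_{k+1}-\Psi_k$, and consider the iteration

$$s_k=-H_k\Psi_k,\qquad u_{k+1}=u_k+s_k,\qquad H_{k+1}=U(H_k,s_k,\gamma_k). \tag{8}$$

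Here $U=U_1/U_2$, where the matrix $U_1$ and the scalar $U_2$ are polynomials, homogeneous of the same degree in $(s,\gamma)$. For the BFGS, DFP and Broyden updates, $U_2$ is respectively $(s'\gamma)^2$, $(s'\gamma)(\gamma'H\gamma)$ and $s'H\gamma$.

Call the iteration *regular at $p$* if it converges Q-superlinearly, with all $s_k\neq0$, to a root $u^*$ with nonsingular Jacobian, and the triples

$$(H_k,\ s_k/|s_k|,\ \gamma_k/|s_k|) \tag{9}$$

stay in a compact set on which $U_2\ne0$. For the three updates just named, the last condition holds whenever $H_k$ is bounded, provided for BFGS and DFP that the Jacobian is positive definite. This is because $H_k\gamma_k=s_k+H_k\Psi_{k+1}=s_k+o(|s_k|)$.

**Theorem 3.1.** Let $\Psi$, $u_0(p)$ and $H_0(p)$ be of class $C^r$ with $r>1$. For almost every $p$ at which (8) is regular, and for $1\le|\alpha|<r$ and $\theta>0$,

$$|\partial^\alpha u_k-\partial^\alpha u^*|\le|u_k-u^*|^{\,1-|\alpha|/r-\theta}\quad\text{for all large }k, \tag{10}$$

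where $\partial^\alpha u^*$ is the derivative of the implicit solution.

**Proof.** Regard (8) as a program which starts from $v=0$ and calls

$$F(v,p)=\big(\Psi(u_0(p)+v,p),\ H_0(p)\big).$$

Put $\epsilon_k=2\sup_{j\ge k}|s_j|$. By Q-superlinear convergence the run is superlinear with this bound, and the quantities $\epsilon_k$, $|s_k|$, $|\Psi_k|$ and $|u_k-u^*|$ are comparable. By Theorem 2.1 it remains to check the conditioning.

There is $\kappa\in(0,1]$ such that $U_2\ne0$ and $U$ has bounded derivatives within complex distance $\kappa$ of the triples (9). Perturb the data as in (2), and put $d_j=|\tilde H_j-H_j|$. The constants below are independent of $j$, $k$ and $K$. As long as $d_j\le1$,

$$|\tilde s_j-s_j|\le C(d_j+K^{\,j-k-1})|s_j|. \tag{11}$$

For $j<k$ we also have $|\tilde\gamma_j-\gamma_j|\le CK^{\,j-k}|s_j|$. Divide the last two arguments of $U$ by the unperturbed $|s_j|$. By homogeneity there is $C_1$ such that

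$$d_0\le C_1K^{-k-1},\qquad d_{j+1}\le C_1(d_j+K^{\,j-k}),$$

and the update is defined, as long as the last expression is at most $\kappa$. For $K\ge2C_1/\kappa$, induction gives $d_j\le2C_1K^{\,j-k-1}\le\kappa$ for all $j\le k$. Increasing $K$ if necessary, (11) gives $|\tilde s_k|\le2|s_k|\le\epsilon_k$. **QED.**

An iteration which hits a nonsingular root exactly is also differentiated correctly for almost every $p$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set, and we can apply this repeatedly to $\Psi(u_k(p),p)$.

Now take $\Psi=\nabla_uf$. By a *standard Wolfe search* we mean one with constants $0<c_1<1/2$ and $c_1<c_2<1$, which takes the unit step whenever that step satisfies the Wolfe conditions. Otherwise it finds a Wolfe step using finitely many evaluations, branches, arithmetic operations and square roots of positive numbers.

**Corollary 3.2.** Let $f(u,p)$ be of class $C^{r+1}$ with $r>1$. Apply BFGS with a standard Wolfe search, from any fixed starting point and symmetric positive definite matrix. Then (10) holds for almost every $p$ at which the iterates converge to a minimizer with positive definite Hessian. If each $f(\cdot,p)$ is uniformly convex on $\mathbb R^n$, in the sense that its Hessian has eigenvalues bounded below by a positive constant, then (10) holds for almost every $p$.

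**Proof.** We use three published facts.

(i) BFGS with Wolfe steps converges R-linearly on a uniformly convex $C^2$ function (Ref. 3, Theorem 3.1).

(ii) If $W$ is symmetric positive definite, $s_k'\gamma_k>0$, and $\sum|\gamma_k-Ws_k|/|s_k|<\infty$, then the BFGS matrices and their inverses are bounded, and $(H_k^{-1}-W)s_k=o(|s_k|)$ (Ref. 3, Theorem 3.2).

(iii) If this last relation holds with $W$ the positive definite Hessian at the limiting minimizer, then unit steps eventually satisfy the Wolfe conditions, and taking them gives Q-superlinear convergence (Ref. 4, Theorem 6.4).

Near the minimizer, $f(\cdot,p)$ agrees with a uniformly convex function, so (i) applies to the tail of the iteration. Hölder continuity of the Hessian then gives the summability in (ii). So from some index $k_0$ the method has the form (8), and either terminates or is regular. With the earlier branches held fixed, $u_{k_0}$ and $H_{k_0}$ are $C^r$ functions on a rational ball containing $p$. There are only countably many such branches and balls, and Theorem 3.1 applies to each. **QED.**

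This bears directly on the proposal of Ref. 1. If the objective and constraints are of class $C^{r+2}$ and the constraint Jacobian has full rank, the penalty function $\phi$ defined there is of class $C^{r+1}$. By Theorem 2.1 of that paper, a strict second order constrained minimum is a minimizer of $\phi$ with positive definite Hessian. So differentiating BFGS applied to $\phi$, with $\phi$ evaluated exactly, gives the constrained sensitivities at almost every parameter for which the iterates converge to such a minimum.

**4. Analytic Problem Functions.** Some solvers divide by quantities much smaller than the current step, such as the residuals of an inner iteration. For analytic $F$ we can allow any fixed power of $\epsilon_k$.

**Theorem 4.1.** Fix a program, and let $F$ be real analytic. For almost every $p$ the following holds. Suppose that a run at $p$ is superlinear, and that for some $c$ and all large $k$ every value computed in step $k$ has modulus at most $\epsilon_k^{-c}$. Then (a) and (b) of Theorem 2.1 hold for all $\alpha\neq0$, with exponent $1-\theta$.

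We follow the region where the computation is holomorphic by means of a cutoff function $\chi$. Its energy $\mathcal E(\chi)=\int_{\mathbb C}\|\nabla\chi\|_2^2$ takes the place of the degree.

**Lemma 4.2.** Let $\chi:\mathbb C\to[0,1]$ have compact support and Lipschitz constant at most $\Lambda$, where $\Lambda\ge1$.

(a) Let $v$ be holomorphic near the support of $\chi$, with $|v|\le e^{\beta+MW}$ on that support, where $M,W>0$. Put $\psi=\max(0,(\log|v|-\beta)/W)$. Let $\zeta$ be the *lower cut* $\min(1,\psi)$ or the *upper cut* $1-\min(1,\psi)$. Then $\mathcal E(\chi\zeta)\le(1+2M)^2\mathcal E(\chi)$.

(b) Let $0<\sigma\le1$. The real points at which $\chi=1$, and which are at distance less than $\sigma$ from a zero of $\chi$, have measure at most $200\,\sigma\,\mathcal E(\chi)\log(32\Lambda)$.

**Proof.** (a) Since $\psi$ is subharmonic and locally Lipschitz, $\int\nabla\psi\cdot\nabla(\chi^2\psi)\le0$. As $\psi\le M$ on the support of $\chi$, the Cauchy–Schwarz inequality gives $\|\chi\nabla\psi\|_{L^2}\le2M\|\nabla\chi\|_{L^2}$. Now use the product rule.

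(b) Let $\Delta$ be the disc of radius $\sigma$ about such a point, let $\mathcal E_\Delta$ be the energy in $\Delta$, and let $\bar\chi$ be the mean of $\chi$ over $\Delta$. For some $z\in\Delta$, the potential estimate of Ref. 5, Lemma 7.16, gives

$$\frac12\le|\chi(z)-\bar\chi|\le\frac2\pi\int_\Delta\frac{\|\nabla\chi(w)\|_2}{|z-w|}\le\frac14+\frac2\pi\sqrt{2\pi\,\mathcal E_\Delta\log(32\Lambda)} .$$

Here we split the area integral at $|z-w|=1/(16\Lambda)$. So $\mathcal E_\Delta\ge1/(41\log(32\Lambda))$. A maximal $2\sigma$-separated set of such points therefore has at most $41\,\mathcal E(\chi)\log(32\Lambda)$ members. The intervals of length $4\sigma$ centred at these members cover all such points. **QED.**

**Proof of Theorem 4.1.** As before we may take $d=1$ and prove (3), now with $r=\infty$. Let $c$ be a positive integer, put $a=2c$, and let $\omega_k$ be the largest power of two not exceeding $\log(1/\epsilon_k)$. For large $k$ we have $\omega_k\ge1$ and $|s_k|\le e^{-\omega_k}$, and the values in step $k$ are at most $e^{a\omega_k}$.

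*Starts.* Choose a polydisc of rational radius $3R$, with real rational centre $(\bar u,\bar p)$ at distance less than $R$ from $(u^*,p)$, on which $F$ extends holomorphically. We may suppose that its real points lie in $\mathcal U$, and that $F$ and its first derivatives are bounded on it by $L$.

Choose $k_0$ so large that the bounds above hold from $k_0$ on, that

$$|u_{k_0}-\bar u|<R,\qquad\sum_{k\ge k_0}e^{-\omega_k/2}<R,$$

and that $L$ and all values before step $k_0$ have modulus less than $e^{2a\omega_{k_0}}$.

Finally choose a closed disc $\Delta$, with rational real centre and rational radius, whose concentric half contains $p$. Take it so small that these early values are holomorphic near $\Delta$, and that on $\Delta$ they obey the same inequalities and $|z-\bar p|<R$.

The polydisc, the initial path, $c$, $\omega_{k_0}$ and $\Delta$ form a *start*. There are countably many starts, so we fix one. Constants below may depend on it.

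*Cutoffs.* A *class* now consists of a path up to call $k+1$, the numbers $\omega_{k_0},\dots,\omega_k$, an output $G$ of step $k$, and an integer $0\le N\le2\omega_k$. Its members are the parameters $p$ having a run with these data and $|G(p)|\le e^{-N}$.

For a nonempty class, begin with a fixed Lipschitz function $\chi$ supported in $\Delta$ and equal to 1 on its concentric half. Go through the operations from step $k_0$, multiplying $\chi$ by cuts which equal 1 at all members. During step $j$ we maintain the following: all values are holomorphic near the support of $\chi$ and bounded on it by $e^{2a\omega_j}$, and $|s_i|\le e^{-\omega_i/2}$ on it for $k_0\le i<j$.

- Calls need no cut, since $u_j$ stays within $2R$ of $\bar u$. Constants need none either.
- After a sum or product, apply an upper cut to the result, with $\beta=W=a\omega_j$ and $M=3$.
- Before a reciprocal, apply a lower cut to the divisor, with $\beta=-2a\omega_j$, $W=a\omega_j$ and $M=4$.
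- At the end of step $j$, apply an upper cut to each component of $s_j$, with $\beta=-\omega_j$, $W=\omega_j/2$ and $M=6a+2$.

Lastly apply an upper cut to $G$, with $\beta=-N$, $W=1$ and $M=(3a+2)\omega_k$. Then $|G|\le e^{1-N}$ on the support of $\chi$.

Write $T=T_k$ and $\omega=\omega_k$. Lemma 4.2(a) gives $\mathcal E(\chi)\le C^T\omega^2$. Each operation multiplies a bound for the derivatives of the values on the support by at most $e^{C\omega}$. Each cut has gradient at most $|dv/dz|\,e^{-\beta}/W$. So we may take $\log(32\Lambda)\le CT\omega$.

*Counting.* Fix a rational $\theta\in(0,1)$ and put $\sigma=e^{-\theta\omega}$. Call a member *bad* if it is at distance less than $\sigma$ from a zero of $\chi$. For given $T$ and $\omega$ there are at most $2^{T+1}$ paths, $2^T\omega$ nondecreasing sequences of powers of two for each path, and $(n+\nu)(2\omega+1)$ choices of $G$ and $N$. By Lemma 4.2(b), all their bad members together have measure at most $\Gamma^T\omega^5e^{-\theta\omega}$, for a constant $\Gamma\ge2$.

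These measures are summable over the pairs $(T,\omega)$ with $\Gamma^T\le e^{\theta\omega/2}$, and a superlinear run satisfies this inequality for large $k$. So, outside a null set, $p$ is not bad for large $k$.

For a small output take $N=\lfloor(1-\theta)\log(1/\epsilon_k)\rfloor$. Cauchy's inequality on the disc $|z-p|<\sigma$ gives

$$|\partial^mG|\le m!\,e^{1-N}\sigma^{-m}\le m!\,e^2\epsilon_k^{\,1-(m+1)\theta}.$$

Since $\theta$ is arbitrary, (3) follows. **QED.**

As an example, take the truncated Newton method suggested in Ref. 1, applied to an analytic function with gradients $g_k$. Suppose that the iterates converge with unit steps to a minimizer with positive definite Hessian. Let conjugate gradients start from zero and stop at the first residual of norm at most $\xi_k|g_k|$, where $|g_k|\le\xi_k\to0$. Convergence is then Q-superlinear (Ref. 6). The work per step is bounded, and every divisor is eventually at least a constant times $|g_k|^4$. So Theorem 4.1 applies.

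**5. Limits of the Results.** Four examples show what cannot be improved.

*The null set is needed, even for BFGS.* Let $u=(t,x)$ and

$$f=t^2/2+t^4/4+2(x-p)^2 .$$

Start from $(t_0,0)$ with $H_0=I$, where $t_0>0$ is small. At $p=0$ the method takes unit steps, and is the secant method for $g=t+t^3=0$. It never terminates, and the ratios $q_k=g_{k+1}/g_k$ have modulus at most $1/5$. The matrices stay diagonal, with second entry 1.

Put $w_k=\partial(x_k-p)$ at $p=0$. Differentiating the second components of the step and of the secant equation $H_{k+1}\gamma_k=s_k$ gives

$$w_0=-1,\qquad w_1=3,\qquad w_{k+2}=-3\,\frac{w_{k+1}-q_kw_k}{1-q_k}.$$

By induction $|w_{k+1}|\ge2|w_k|$, so the derivatives diverge.

*Linear convergence is not enough.* Let $F=(u,p)$ with $|p|<1$. The recurrence $w\mapsto2w^2-1$ computes $u_k=(3/4)^k\cos(2^k\arccos p)$, for $k\ge1$, with bounded work per step. The condition attached to (2) holds with $\epsilon_k=4(3/4)^k$ and $K$ large. But $\partial u_k$ is unbounded for all except countably many $p$.

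*The exponent is sharp.* Put $h_j=2^{-j!}$, and let

$$g(p)=\sum_{j\ge1}a_j\cos(p/h_j),\qquad F(u,p)=(u,\ g(p+u)),$$

where $0<a_j\le2^{-j}$, and $a_j\ge h_j^{\,j}$ for large $j$. The program runs in cycles. In cycle $l$ it calls $F$ at $0,\pi h_l,\dots,2l\pi h_l$, and then $l$ times at $0$. It then calls $F$ at $w_l$, the forward difference of $g$ at $p$ of order $2l$ and spacing $\pi h_l$.

This difference annihilates the terms with $j>l$, and multiplies term $l$ by $4^l$. It multiplies the amplitudes of the earlier terms by at most $(\pi h_l/h_{l-1})^{2l}=\pi^{2l}h_l^{2l-2}$. So for each fixed $m\geq0$, uniformly in $p$,

$$\partial^mw_l=4^la_lh_l^{-m}\big(\cos^{(m)}(p/h_l)+o(1)\big).$$

For almost every $p$ we have $|\cos^{(m)}(p/h_l)|\ge1/2$ infinitely often, because its square tends weakly to $1/2$.

Take $a_j=2^{-j}h_j^{\,r}$, so that $g$ is of class $C^r$, and put $\epsilon_k=2\sup_p\sup_{j\ge k}|s_j|$. The run is superlinear, since $l$ cycles need $O(l^2)$ operations. It is well conditioned with $K=4$, since $w_l$ is linear in data at least $l$ calls old, with coefficients of total modulus $4^l$. At the step to $w_l$, the bound $\epsilon_k$ is comparable to $2^lh_l^{\,r}$. Hence for $1\le m\le r$,

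$$\limsup_k\,|\partial^ms_k|\,/\,\epsilon_k^{\,1-m/r}=\infty\quad\text{for almost every }p .$$

With $r=m$, the function $g$ has $m$ continuous derivatives, yet the $m$th derivatives of the iterates are unbounded. So the restriction $|\alpha|<r$ is needed too.

*Infinite differentiability cannot replace conditioning.* In the same program take $a_j=h_j^{\,j}$, so that $g$ is $C^\infty$. Before the last call of cycle $l$, multiply $w_l$ by $h_l^{-1/2}$ a total of $2l-1$ times. For large $l$ we may take $\epsilon_k=h_l^{1/3}$ throughout the cycle, and all values are then at most $\epsilon_k^{-2}$. For almost every $p$, the first derivatives are of order $4^lh_l^{-1/2}$ for infinitely many $l$. So conditioning cannot be dropped from Theorem 2.1, and analyticity cannot be weakened to $C^\infty$ in Theorem 4.1.

**6. Other Approaches.** Gilbert (Ref. 7), Beck (Ref. 8) and Christianson (Ref. 9) prove derivative convergence for differentiable iterations with attractive fixed points. Mehmood and Ochs (Ref. 10) treat time-varying maps. Bolte, Pauwels and Vaiter obtain almost everywhere convergence for nonsmooth contractions (Ref. 11). They also treat superlinear methods given by a $C^1$ map whose Jacobian vanishes at the solution (Ref. 12).

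The closest work is that of Griewank, Bischof, Corliss, Carle and Williamson (Ref. 13). They prove at least R-linear convergence of derivatives for secant methods, assuming that the matrices $I-H_k\Psi_u$ are uniformly contractive. Their conclusion has no exceptional set. The first example of Section 5 shows that such a conclusion is false for BFGS in general. Corollary 3.2 removes the contraction hypothesis at the price of a null set.

The link between rapid rational approximation and differentiability almost everywhere goes back to Gonchar (Ref. 14). When $F$ is polynomial, the iterates are piecewise rational in $p$ and estimates of that kind apply directly, so we claim no novelty for that case. For general $F$ there is no degree to count, and this is the difficulty addressed here.

Replacing a smooth map by Taylor polynomials on small pieces, in order to use algebraic bounds, is an idea of Yomdin (Ref. 15). Lemma 2.3 is in the spirit of the classical lemmas of Cartan and Hartogs. Lemma 4.2 combines Caccioppoli's inequality with a standard logarithmic capacity estimate.

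**7. Conclusion.** For almost every parameter, a well-conditioned superlinear solver can be differentiated as it stands, to every order below the Hölder class of its problem functions. This covers BFGS with a standard Wolfe search under the usual hypotheses for superlinear convergence, with smoothness taken jointly in the variables and parameters. For analytic problem functions it suffices that intermediate values are bounded by a power of the reciprocal of the step bound.

These results are asymptotic and assume exact arithmetic. They give no bound on the number of steps needed at a given parameter, and do not address the effect of rounding errors on the derivatives.
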